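# The Limits of Prediction for Transfer Learning Models in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax theory for transfer learning in sparse regression assumes covariance matrices with bounded eigenvalues. The prediction bound stated for the unified model UTrans (Liu, 2023) does not. This paper determines what is attainable without that assumption. We find the minimax prediction error up to constants, with all covariance matrices unknown, for every bound on the top eigenvalue and on the covariate shift. Eigenvalues up to $\log p$ cost nothing, and larger ones enter through their square root. In the unrestricted case, $n$ observations with identical coefficients, $n_0$ of them from the target, can be worth only $\sqrt{nn_0}$ target observations. We also give a convex program and show, under the bipartite planted clique conjecture, that its error has the best exponent attainable in polynomial time. This exponent can be strictly worse than the minimax one. Finally, we construct an example in which UTrans gains nothing from perfectly transferable sources.

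## 1 Introduction

Transfer learning is usually judged by how well it predicts new target observations. When the target covariance is well conditioned, this amounts to estimating the coefficients in $\ell_2$. Standardized features, however, often come in strongly correlated groups, and the groups differ between populations. Coefficients that are each too small to detect in the source data can then add up to a large signal in the target population. We ask how much of the benefit of transfer survives this effect.

### 1.1 Prediction in high-dimensional transfer learning models

Consider a target sample ($k=0$) and $K$ source samples,
$$y_k=X_k\beta_k+\epsilon_k,\qquad X_k\in\mathbb R^{n_k\times p},\qquad n=n_0+\dots+n_K,$$
where $\beta_0$ is $s$-sparse and $\|\beta_k-\beta_0\|_1\le h$. For a common covariance matrix with bounded eigenvalues, Li, Cai and Li (2022) obtain the optimal rate
$$\frac{s\log p}{n}+H,\qquad H=\min\Big\{h^2,\ h\sqrt{\frac{\log p}{n_0}},\ \frac{s\log p}{n_0}\Big\}.\tag{1}$$
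He et al. (2024) attain it with heterogeneous covariances, again with bounded eigenvalues. Recent lower bounds concern adaptation (Chakraborty and Maity, 2026) and multiple responses under homogeneous designs (Lim and Kolar, 2026).

Liu (2023) allows heterogeneous covariances and bounds their curvature only from below. The simulations there include source designs with eigenvalues of order $p$. For $h=0$ and a test sample of size $n$, Theorem 3 of that paper states a prediction error of order $s\log p/n$. This is the statement whose limits we study.

The closest work on prediction under a different design is the transductive Lasso of Alquier and Hebiri (2012). It requires the test covariates to lie in the span of the training covariates, and its bound can be linear in the size of the shift. Bellec et al. (2018) treat equal covariate laws, and Lei, Hu and Lee (2021) treat shift without sparsity. Pathak and Ma (2024) study the situation opposite to ours, with an isotropic target and a nearly singular source. Our lower bound builds on the theory of linear functionals of a sparse mean (Cai and Low, 2004; Collier, Comminges and Tsybakov, 2017; see also Collier and Dalalyan, 2017; Xie and Huang, 2025).

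Our contributions are as follows.

1. We determine the minimax prediction error with no logarithmic gap (Theorems 1 and 2). This shows exactly when (1) remains attainable and what replaces it otherwise.
2. We determine the polynomial-time rate up to $p^{o(1)}$ (Theorems 3 and 4). The lower bound in Theorem 4 is our only result that rests on a conjecture.
3. We show that UTrans can lose the square of the unavoidable factor (Proposition 5).

## 2 Minimax Prediction in Transfer Learning Models

**Notations:** Write $L=\log p$, $\|v\|_\Sigma^2=v^\top\Sigma v$ and $\widehat\Sigma_k=X_k^\top X_k/n_k$. The vector $1_S$ is the indicator of $S$, and $v_T$ is $v$ with the coordinates outside $T$ set to zero. As in Liu (2023), $K\ge1$ is fixed. We also fix $\kappa\in(0,1/2]$ and $\gamma\in(0,1/2)$. The constants $c$ and $C$, and those in $\lesssim$ and $\asymp$, depend only on $K,\kappa,\gamma$. Throughout, $p$ exceeds such a constant, and source 1 is the largest source.

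The parameter space is that of Liu (2023), with the constant in the contrast sparsity set to one:
$$\Theta(s,h)=\{\|\beta_0\|_0\le s,\quad \|\beta_k-\beta_0\|_0\le s,\quad \|\beta_k-\beta_0\|_1\le h\ \text{ for all }k\}.$$
The prediction error is $\mathcal E(\hat\beta)=\|\hat\beta-\beta_0\|_{\Sigma_0}^2$, where $\Sigma_0$ is the target covariance. On $n_v$ fresh target points, the mean squared prediction error equals $\mathcal E(\hat\beta)$ times an independent $\chi^2_{n_v}/n_v$ variable.

### 2.1 An estimator based on typical residuals

If $n_1<n_0$, the sources cannot improve the rate, and we apply the Dantzig selector (Candès and Tao, 2007) to the target data. Otherwise we invert a test for the residuals, with an acceptance region optimized for the observed designs.

Let $\mathcal D$ be the set of pairs $(\Delta_0,\Delta_1)$ that are supported on a common set of at most $4s$ coordinates and satisfy $\|\Delta_0-\Delta_1\|_1\le2h$. For a compact set $\mathcal V\subset\mathbb R^{n_0+n_1}$, define its width
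$$\operatorname{wd}(\mathcal V)=\sup\big\{\|\Delta_0\|_{\widehat\Sigma_0}^2:\ (\Delta_0,\Delta_1)\in\mathcal D,\ (X_0\Delta_0,X_1\Delta_1)\in\mathcal V-\mathcal V\big\}.$$
Enumerate the finite unions of closed dyadic cubes with standard Gaussian measure at least $1-1/p$. Let $\widehat{\mathcal V}$ be the first one whose width is within $1/n$ of the infimum. Choose $(w_0,w_1)$ satisfying the constraints of $\Theta(s,h)$ and
$$(y_0-X_0w_0,\ y_1-X_1w_1)\in\widehat{\mathcal V}.$$
Return $\hat\beta^*=w_0$, or zero if there is no such pair. For each union of cubes these operations are semialgebraic, so the choices can be made measurably.

This estimator uses $s$ and $h$ but no knowledge of the covariances. It is not computationally efficient.

### 2.2 Theoretical properties

We use the following conditions.

- **A1.** The rows of $X_k$ are i.i.d. $N(0,\Sigma_k)$ and the noise entries are i.i.d. $N(0,1)$, all mutually independent.
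- **A2.** For all $k$, $\Sigma_k\succeq\kappa I$ and $\max_j(\Sigma_k)_{jj}\le1$. In addition, $\Sigma_0\preceq\Lambda\Sigma_k$ and $\Sigma_0\preceq DI$, where $\Lambda\in[1,\infty]$ and $D\in[1,p]$.
- **A3.** $n_0\ge C_0sL$ for a sufficiently large constant $C_0$.
- **A4.** $s\min\{s,\sqrt\rho,\sqrt D\}\le p^{1-\gamma}$, where $\rho=\min\{\Lambda,n/n_0\}$.

In A2, $\Lambda$ measures the covariate shift and $D$ bounds the top target eigenvalue. Taking $\Lambda=\infty$ or $D=p$ removes the corresponding restriction. A3 is the usual sample size for restricted strong convexity. A4 extends the usual condition $s\le p^{1-\gamma}$, and the upper bounds do not need it.

Let $\mathcal P$ be the class of models satisfying A1 and A2 with coefficients in $\Theta(s,h)$. Define
$$\Phi=\min\Big\{\sqrt{\rho L\log\Big(1+\frac D\rho\Big)},\ \ s\log\Big(1+\frac{\sqrt{DL}}s\Big)\Big\},\qquad R^*=\frac{s(L+\Phi)}n+H .$$

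**Theorem 1 (Minimax lower bound).** *Under A4, every estimator $\hat\beta$ satisfies*
$$\sup_{\mathcal P}\ \mathbb P\{\mathcal E(\hat\beta)\ge cR^*\}\ge1/2,$$
*even if it is given the covariance matrices.*

**Theorem 2 (Matching upper bound).** *Under A3, for every model in $\mathcal P$, we have $\mathcal E(\hat\beta^*)\le CR^*$ with probability at least $1-C/p$.*

**Corollary.** *Assume A3 and A4.*

*(a) If $D=p$, the minimax rate is*
$$\frac{s\log p}{n}\,\min\Big\{\sqrt\Lambda,\ \sqrt{n/n_0},\ s\Big\}+H.$$

*(b) If $D\le\min\{\rho,s^2/L\}$, the minimax rate is*
$$\frac{s\big(\log p+\sqrt{D\log p}\big)}{n}+H.$$

*(c) If $h=0$ and $\min\{\rho,s\}/\log p\to\infty$, the rate $s\log p/n$ is attainable if and only if $D=O(\log p)$.*

We make four comments.

First, take $h=0$, $\Lambda=\infty$, $D=p$ and $s\ge\sqrt{n/n_0}$. The minimax rate is then $s\log p/\sqrt{nn_0}$, although all $n$ observations share one coefficient vector.

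Second, Theorem 1 allows $n_k\ge4p$ for all $k$. In that case every $\widehat\Sigma_k$ is bounded below with high probability, so the restricted strong convexity condition of Liu (2023) holds. The prediction bound stated there therefore cannot hold, for any estimator, with a constant free of $n/n_0$. The necessity of $H$ was already shown by Li, Cai and Li (2022). The new obstruction is $\Phi$, which persists at $h=0$.

Third, converting a source error bound into a target error bound directly costs a factor $\Lambda$ or $D$. Only the square root of this factor is necessary.

Fourth, by part (c), the bounded eigenvalue assumption behind (1) can be relaxed to $\lambda_{\max}(\Sigma_0)\lesssim\log p$, and in general no further.

## 3 Prediction in Polynomial Time

Algorithm 1 keeps only linear constraints on the residuals. Joint constrained $\ell_1$ minimization for transfer learning is due to Li et al. (2024). Step 2 adapts the program of Javanmard and Montanari (2014). The constant $C_1$ is sufficiently large.

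> **Algorithm 1.** Input: the data, $s$ and $h$.
>
> 1. If $n_1<n_0$ or $h>s\sqrt{L/n_0}$, return the Dantzig selector on the target data.
> 2. For each $j\le p$, let $z_j$ minimize $\|z\|_2$ subject to $\|X_1^\top z/n_1-(\widehat\Sigma_0)_{\cdot j}\|_\infty\le C_1\sqrt{L/n_0}$. Set $z_j=0$ if this is infeasible.
> 3. Minimize $\|w_1\|_1$ over $(w_0,w_1)$ subject to
>    - $\|w_0-w_1\|_1\le h$;
>    - $\|X_k^\top(y_k-X_kw_k)\|_\infty\le C_1\sqrt{n_kL}$ for $k=0,1$;
>    - $|z_j^\top(y_1-X_1w_1)|\le C_1\sqrt L\,\|z_j\|_2$ for all $j$.
>
> Output: $w_0$, or zero if step 3 is infeasible.

Put $\Lambda_*=\min\{\Lambda,D\}$ and
$$\Pi=\min\Big\{\Lambda_*,\ \ \sqrt{\Lambda_*}+s\sqrt{L/n_0},\ \ \sqrt{n/n_0},\ \ s\Big\}.$$

**Theorem 3 (Prediction error of Algorithm 1).** *Under A3, for every model in $\mathcal P$, Algorithm 1 has prediction error at most $C(\Pi sL/n+H)$ with probability at least $1-C/p$.*

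In the setting of part (a) of the Corollary, Algorithm 1 is therefore minimax optimal when $n_0\gtrsim s^2L/\Lambda$ or $\Lambda\ge n/n_0$. We next show that its loss in the other cases is inherent. We use the following conjecture, stated by Brennan and Bresler (2020). As usual in such reductions, algorithms may use real arithmetic and Gaussian sampling.

**Bipartite planted clique conjecture.** *Let $m$ and $p$ be polynomially related, with $q=o(\sqrt m)$ and $s=o(\sqrt p)$. Consider an $m\times p$ matrix of independent fair bits, and the same matrix with a uniformly random $q\times s$ submatrix set to one. No randomized polynomial-time test distinguishes them with both error probabilities tending to zero.*

**Theorem 4 (Computational lower bound).** *Assume this conjecture, A3, $h=0$ and $s\le p^{1/2-\gamma}$. Suppose that $\log x/\log p$ has a finite limit for each $x\in\{s,n_0,n,\Lambda_*\}$. For every $\eta>0$, no randomized polynomial-time estimator satisfies*
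$$\inf_{\mathcal P}\ \mathbb P\{\mathcal E(\hat\beta)\le p^{-\eta}\,\Pi s/n\}\to1 .$$

The reduction hides a sparse principal component in the target covariates. To improve on Algorithm 1, an estimator must produce a vector correlated with that component.

## 4 An Example for UTrans

With all $K$ sources included, UTrans minimizes over $(w,\delta_1,\dots,\delta_K)$ the objective
$$\frac1{2n}\Big\{\|y_0-X_0w\|_2^2+\sum_{k=1}^K\|y_k-X_k(w+\delta_k)\|_2^2\Big\}+P(w)+\sum_{k=1}^KP(\delta_k).\tag2$$
Here $P(w)=\sum_j\pi(|w_j|)$, with $\pi(0)=0$ and $\pi(t)/t\to\lambda$ as $t\downarrow0$. This includes Lasso, SCAD and MCP. The prescribed $\lambda$ is a large multiple of $\sqrt{L/n}$.

**Proposition 5.** *Assume A3 and $\lambda\ge C\sqrt{L/n}$. There is a model in $\mathcal P$ with $\beta_k=\beta_0$ for all $k$ such that, with probability at least $1-C/p$, the origin is a strict local minimizer of (2). For the Lasso penalty it is then the unique minimizer. Its prediction error is at least*
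$$c\,\frac{s\log p}n\,\min\{\Lambda_*,\ n/n_0,\ s\}.$$

When $\min\{\Lambda_*,s\}\ge n/n_0$, this error is of the target-only order $s\log p/n_0$.

The table shows the factors multiplying $s\log p/n$ at $h=0$, up to $p^{o(1)}$. Its last column takes $n_0\asymp sL$, $n=p=s^3$ and $\Lambda_*=s^{3/4}$, where all three differ.

| Estimator | Factor | Example |
|---|---|---|
| Minimax | $\min\{\sqrt{\Lambda_*},\sqrt{n/n_0},s\}$ | $s^{3/8}$ |
| Best in polynomial time, under the conjecture | $\min\{\Lambda_*,\sqrt{\Lambda_*}+s/\sqrt{n_0},\sqrt{n/n_0},s\}$ | $s^{1/2}$ |
| UTrans-Lasso, prescribed tuning | at least $\min\{\Lambda_*,n/n_0,s\}$ | at least $s^{3/4}$ |

## 5 Broader Impact

Equality of coefficients, the null hypothesis in the source detection test of Liu (2023), does not determine how useful a source is for prediction. The correlations among the target features also matter, both statistically and computationally.

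Our analysis assumes Gaussian data, a known noise level, known $s$ and $h$, and fixed $K$. We do not know whether the improvement from $\sqrt D\log p$ to $\sqrt{D\log p}$ is attainable in polynomial time when the covariances are known.

## Appendix A: Technical proofs

**Lemma 1** (Raskutti, Wainwright and Yu, 2010; two-sided form in Agarwal, Negahban and Wainwright, 2012). *Let $X$ have $m$ i.i.d. $N(0,\Sigma)$ rows, with $\Sigma_{jj}\le1$ for all $j$. With probability at least $1-Ce^{-cm}$, for all $v$,*
$$c\|v\|_\Sigma^2-C\frac Lm\|v\|_1^2\le\frac{\|Xv\|_2^2}m\le C\|v\|_\Sigma^2+C\frac Lm\|v\|_1^2 .$$

**Lemma 2.** *Let $(x_i,x_i')$, $i\le m$, be i.i.d. centered jointly Gaussian vectors in $\mathbb R^p\times\mathbb R^p$, with marginal covariances $\Sigma$ and $\Sigma'$. Let $m\ge sL$. With probability at least $1-2p^{-2}$, for all $4s$-sparse $u$ and $v$,*
$$\Big|u^\top\Big(\frac1m\sum_ix_ix_i'^\top-\mathbb Ex_1x_1'^\top\Big)v\Big|\le C\sqrt{sL/m}\,\|u\|_\Sigma\|v\|_{\Sigma'} .$$

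*Proof.* For fixed supports, the variables $u^\top x_1$ and $v^\top x_1'$ span a Gaussian space of dimension at most $8s$. In an orthonormal basis of this space, the sample covariance is within $C\sqrt{sL/m}$ of the identity, except with probability $2p^{-8s-2}$ (Vershynin, 2018, Theorem 4.6.1). Take a union bound over the supports. ∎

**Lemma 3.** *Assume A2, A3 and $n_1\ge n_0$. On the events of Lemma 1 for $X_0$ and $X_1$, the following hold for $k=0,1$.*

*(i) If $\|v\|_1\le3\sqrt s\|v\|_2$, then $\|v\|_{\widehat\Sigma_k}\asymp\|v\|_{\Sigma_k}$.*

*(ii) If in addition $\|\widehat\Sigma_kv\|_\infty\lesssim\sqrt{L/n_k}$, then $\|v\|_{\Sigma_k}^2\lesssim sL/n_k$ and $\|v\|_1\lesssim s\sqrt{L/n_k}$.*

*(iii) If $\|\widehat\Sigma_0\Delta_0\|_\infty\lesssim\sqrt{L/n_0}$, $\|\Delta_0-\Delta_1\|_1\le2h$ and $\Delta_1=A+B$, then*
$$\|\Delta_0\|_{\widehat\Sigma_0}^2\lesssim\|A\|_1\sqrt{L/n_0}+\|B\|_{\widehat\Sigma_0}^2+H',\qquad H'=\min\{h^2,h\sqrt{L/n_0}\}.$$

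*Proof.* Part (i) follows from $\|v\|_1^2\le9s\|v\|_{\Sigma_k}^2/\kappa$ and A3. For (ii),
$$\|v\|_{\Sigma_k}^2\lesssim\|v\|_1\sqrt{L/n_k}\lesssim\sqrt{sL/n_k}\,\|v\|_{\Sigma_k}.$$
For (iii), any decomposition $\Delta_0=A_0+B_0$ gives
$$\|\Delta_0\|_{\widehat\Sigma_0}^2\le C\|A_0\|_1\sqrt{L/n_0}+\|B_0\|_{\widehat\Sigma_0}\|\Delta_0\|_{\widehat\Sigma_0}.$$
Add $\Delta_0-\Delta_1$ either to $A$ or to $B$, and use $\|v\|_{\widehat\Sigma_0}\lesssim\|v\|_1$. ∎

Parts (i) and (ii) for $k=0$ do not involve the sources. They give the error $O(sL/n_0)$ for the Dantzig selector, which proves Theorems 2 and 3 whenever the estimators return it.

### Proof of Theorem 1

Within one block we use the sparse mixture familiar from signal detection (Baraud, 2002; Cai and Low, 2004). We hide many such blocks among empty ones, and choose $\Sigma_0$ so that the loss measures the block sums.

*Construction.* Let $r,m,d$ be positive integers satisfying
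$$rm\le s,\qquad md\le D,\qquad M:=\lfloor p/(rmd)\rfloor\ge p^{\gamma/2}.$$
Take $r$ disjoint groups of $M$ blocks each. Every block consists of $m$ cells of $d$ coordinates. Let $J$ be the sum of $1_{\mathcal B}1_{\mathcal B}^\top$ over all blocks $\mathcal B$, and set
$$\Sigma_0=(I+J)/2,\qquad\Sigma_k=(I+J/\rho)/2\quad(k\ge1).$$
These matrices satisfy A2.

Independently in each group, select a uniform block and then a uniform coordinate in each of its cells. Let $\beta_0$ equal $t>0$ on the selected coordinates and zero elsewhere. Unless stated otherwise, $\beta_k=\beta_0$.

*Reduction to finding blocks.* In each group, guess the block on which $\hat\beta$ has the largest sum. The true block sums are $mt$ and $0$, so a wrong guess contributes at least $m^2t^2/4$ to $\mathcal E(\hat\beta)$. If every guess is correct with probability at most $1/4$, Markov's inequality gives
$$\mathbb P\{\mathcal E(\hat\beta)\ge rm^2t^2/8\}\ge1/2.\tag3$$

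Fix a group. Reveal the coefficients in all other groups and subtract their contribution from the responses. Let $\mathbb P_{\mathcal B}$ be the law of the resulting data given the selected block $\mathcal B$.

The remaining coefficient vector $\beta$ has a deterministic value of $v_k=\beta^\top\Sigma_k\beta$. Let $\mathbb Q$ be the law with the same designs and with independent $N(0,1+v_k)$ responses.

For two such vectors $\beta$ and $\beta'$, put $c_k=\beta^\top\Sigma_k\beta'\in[0,v_k]$. By Mehler's formula, the $\mathbb Q$-expectation of the product of their likelihood ratios, for one observation from sample $k$, is
$$\sum_{j\ge0}\Big(\frac{v_k}{1+v_k}\Big)^j\Big(\frac{c_k}{v_k}\Big)^j=1+\frac{c_k}{1+v_k-c_k}\le e^{c_k}.$$
For independent draws in the same block, the overlap $O$ of the supports is $\mathrm{Bin}(m,1/d)$. Since $n_0\le n/\rho$,
$$\sum_kn_kc_k\le nt^2(O+m^2/\rho).$$
Using $\mathrm{KL}\le\log(1+\chi^2)$, we obtain
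$$\mathrm{KL}(\mathbb P_{\mathcal B}\|\mathbb Q)\le\frac{nt^2m^2}\rho+\log\mathbb Ee^{nt^2O}.\tag4$$
Put $\eta=\gamma/80$. By Fano's inequality, (3) holds whenever this divergence is at most $5\eta L+2$. We apply this three times.

*The term $sL/n$.* Take $m=d=1$, $r=s$ and $t^2=\eta L/n$. Then (4) is at most $2\eta L$.

*The term $H$, for $h>0$.* Take $m=d=1$ and $\beta_k=0$ for $k\ge1$, with
$$t=\min\{h,\sqrt{\eta L/n_0}\},\qquad r=\min\{s,\lfloor h/t\rfloor\}.$$
Only the target sample carries information, and the same calculation bounds the divergence by $n_0t^2\le\eta L$. Moreover, $rt^2\gtrsim H$.

*The term $s\Phi/n$.* We may assume $\Phi\ge2L$. Write $a=\sqrt{\rho L}$ and $b=\sqrt{DL}$, so that
$$\Phi=\min\big\{a\sqrt{\log(1+b^2/a^2)},\ s\log(1+b/s)\big\}\le b.\tag5$$
Set
$$\tau^2=\max\{1,\Phi^2/a^2,\Phi/s\},\qquad m=\lfloor\Phi/\tau^2\rfloor .$$
By (5), $\tau^2\le2L$, so $m\ge1$. Also $m\le s$ and $m\tau\le a$. Since $b\ge2L$, we have $m\le b\le D/2$. We claim that
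$$m^2(e^{\tau^2}-1)\le2b^2.\tag6$$

- If $\tau=1$, this follows from $m\le b$.
- If $\tau=\Phi/a$, use $m\le a$ and $e^{\tau^2}-1\le b^2/a^2$.
- If $\tau^2=\Phi/s$, use $m=s\le b$ and $e^{\tau^2}-1\le b/s$.

Now take
$$r=\lfloor s/m\rfloor,\qquad d=\lfloor\min\{D/m,\ mp^{\gamma/4}\}\rfloor,\qquad t^2=\eta\tau^2/n.$$
Since $m\le\min\{s,a,b\}$, A4 gives $rmd\le smp^{\gamma/4}\le\sqrt L\,p^{1-3\gamma/4}$. Thus $M\ge p^{\gamma/2}$.

The first term of (4) is at most $\eta L$. By convexity and (6), the second is at most
$$\frac md(e^{\eta\tau^2}-1)\le\max\Big\{\frac{2m^2}D\,\eta(e^{\tau^2}-1),\ 2p^{2\eta-\gamma/4}\Big\}\le4\eta L+2 .$$
Finally, $rm^2t^2\ge\eta s\Phi/(4n)$. The largest of the three lower bounds is at least $cR^*$. ∎

### Proof of Theorem 2

Let $N=n_1\ge n_0$ and $\nu=sL/N$. Then $N\asymp n$, and A3 gives $\rho\nu\lesssim1$. We keep the notation $a,b$ from (5) and work on the events of Lemma 1.

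It suffices to show that, with probability $1-C/p$ over the designs, there exists a compact $\mathcal V$ with Gaussian measure at least $1-1/p$ and width $O(R^*)$.

To see this, note that the image of $\mathcal D$ under the designs is a finite union of polyhedra, hence closed. The widths of the outer dyadic approximations of $\mathcal V$ therefore decrease to $\operatorname{wd}(\mathcal V)$, and so $\operatorname{wd}(\widehat{\mathcal V})\lesssim R^*$. Given the designs, the noise lies in $\widehat{\mathcal V}$ with probability at least $1-1/p$. On that event the true pair is feasible, and Lemma 3(i) gives $\mathcal E(\hat\beta^*)\lesssim\operatorname{wd}(\widehat{\mathcal V})$.

Since only existence is needed, $\mathcal V$ may depend on the true covariances and on unobserved variables.

**Step 1: the region.** On an enlarged probability space, write $X_1=\sqrt\kappa\,G+X'$. Here $G$ has i.i.d. $N(0,1)$ entries, and $X'$ is independent of $G$ with i.i.d. $N(0,\Sigma_1-\kappa I)$ rows.

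Let $Z=X_1\Sigma_1^{-1}\Sigma_0$, a population version of the matrix used by Alquier and Hebiri (2012). Its rows have covariance $\Sigma_0\Sigma_1^{-1}\Sigma_0\preceq\Lambda\Sigma_0$. By Lemma 2, we may assume that for all $4s$-sparse $u$ and $v$,
$$|u^\top(Z^\top X_1/N-\Sigma_0)v|\lesssim\sqrt{\Lambda\nu}\,\|u\|_{\Sigma_0}\|v\|_{\Sigma_1},\tag7$$
$$|u^\top(G^\top X_1/N-\sqrt\kappa I)v|\lesssim\sqrt\nu\,\|u\|_2\|v\|_{\Sigma_1}.\tag8$$

Let $\phi_l(x)=\operatorname{sign}(x)(|x|-l)_+$ and $f_l=\phi_l-\phi_{l+1}$, applied coordinatewise. Each $f_l$ is odd and 1-Lipschitz, and $|f_l(x)|\le1\{|x|>l\}$. For $e\in\mathbb R^N$, put $\xi(e)=G^\top e/\sqrt{2N}$.

Let $\mathcal V$ be the compact set of pairs $(e_0,e_1)$ satisfying the following conditions for $k=0,1$ and $l=0,\dots,p$.

- **V1.** $\|e_k\|_2^2\le2n_k$, $\ \|X_k^\top e_k\|_\infty\le C\sqrt{n_kL}$, and $\|Z^\top e_1\|_\infty\le C\sqrt{\Lambda NL}$.
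- **V2.** $\|\Sigma_0f_l(\xi(e_1))\|_\infty\le C(be^{-l^2/4}+L)$.
- **V3.** $\|\Sigma_0^{1/2}\operatorname{diag}\{\phi_l(\xi(e_1))\}\|_{\rm op}^2\le C(De^{-l^2/2}+L)$.
- **V4.** For all $|T|\le4s$ and all $u,v$ supported on $T$ with $\|X_1v\|_2\le C_2\sqrt{sL}$,
$$\Big|\sum_{j\notin T}(\Sigma_0u)_j\{f_l(\xi_j(e_1))-f_l(\xi_j(e_1-X_1v))\}\Big|\le CsL\sqrt{D/N}\,\|u\|_{\Sigma_0}.$$

The constant $C_2$ is fixed in Step 2 using V1 alone. We now check that an independent standard Gaussian pair violates these conditions with joint probability $O(p^{-2})$. Markov's inequality then shows that $\mathcal V$ has the required measure with probability $1-C/p$.

*V1* follows from chi-squared and Gaussian tail bounds. For the other conditions, condition on $e_1$ with $\|e_1\|_2^2\le2N$. The coordinates of $\xi=\xi(e_1)$ are then i.i.d. centered Gaussians with $\mathbb P(|\xi_j|>x)\le e^{-x^2/2}$.

*V2.* Each coordinate is a sum of independent centered terms bounded by one. Its variance is at most $\max_j(\Sigma_0^2)_{jj}\,e^{-l^2/2}\le De^{-l^2/2}$. Apply Bernstein's inequality and a union bound.

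*V3.* Let $\sigma_j$ be the columns of $\Sigma_0^{1/2}$ and let $Y_j=\phi_l(\xi_j)^2$. Since $\mathbb P(Y_j>x)\le e^{-l^2/2-x/2}$, we have $\mathbb Ee^{Y_j/4}-1\le e^{-l^2/2}$. As $\|\sigma_j\|_2\le1$, convexity gives
$$\mathbb E\exp(Y_j\sigma_j\sigma_j^\top/4)\preceq I+e^{-l^2/2}\sigma_j\sigma_j^\top .$$
For independent symmetric matrices $S_j$, Tropp (2012, Theorem 3.6) gives
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_jS_j\Big)\ge x\Big\}\le e^{-x/4}\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{S_j/4}\Big).$$
With $S_j=Y_j\sigma_j\sigma_j^\top$, the right side is at most $p\exp(-x/4+De^{-l^2/2})$. Take $x=4De^{-l^2/2}+16L$.

*V4.* Fix $T$, $l$ and $u$ with $\|u\|_{\Sigma_0}=1$. Condition also on the columns of $X_1$ in $T$. The columns $G_j$, $j\notin T$, remain independent standard Gaussians.

View the sum as a process indexed by $\omega=X_1v$, which ranges over a ball of radius $C_2\sqrt{sL}$ and dimension at most $4s$. In the increment between $\omega$ and $\omega'$, the $j$th term is odd in $G_j$, hence centered. It is bounded in absolute value by
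$$|(\Sigma_0u)_j|\,|G_j^\top(\omega-\omega')|/\sqrt{2N}.$$
Since $\|\Sigma_0u\|_2^2\le D$, the increment has sub-Gaussian norm $O(\sqrt{D/N}\,\|\omega-\omega'\|_2)$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) bounds the supremum by
$$C\sqrt{D/N}\sqrt{sL}\,(\sqrt s+x)$$
with probability at least $1-2e^{-x^2}$. Take $x=C\sqrt{sL}$, and take a union bound over $T$, $l$ and a $1/2$-net of at most $5^{4s}$ vectors $u$. Linearity in $u$ gives V4.

**Step 2: a decomposition inequality.** Let $e,e'\in\mathcal V$ satisfy $e-e'=(X_0\Delta_0,X_1\Delta_1)$, where $(\Delta_0,\Delta_1)\in\mathcal D$ is supported on $T$ and $|T|\le4s$. By V1 and Lemma 3,
$$\|\Delta_0\|_{\widehat\Sigma_0}^2\lesssim sL/n_0,\qquad\|\Delta_1\|_{\Sigma_1}^2\lesssim\nu,\qquad\|X_1\Delta_1\|_2\le C_2\sqrt{sL}.\tag9$$
The last inequality defines $C_2$. We claim that whenever $\Delta_1=A+B$ with $A$ and $B$ supported on $T$,
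$$\|\Delta_0\|_{\widehat\Sigma_0}^2\lesssim\frac{a\|A\|_1}{\sqrt N}+\|B\|_{\Sigma_0}^2+\nu+H'.\tag{10}$$

If $\rho=n/n_0$, this follows directly from Lemma 3(i) and (iii).

If $\rho=\Lambda$, then V1, (7), (9) and $\Lambda\nu\lesssim1$ give
$$|A^\top\Sigma_0\Delta_1|\lesssim a\|A\|_1/\sqrt N+\sqrt\nu\,\|A\|_{\Sigma_0}.$$
Insert this into $\|\Delta_1\|_{\Sigma_0}^2=A^\top\Sigma_0\Delta_1+B^\top\Sigma_0\Delta_1$, and use $\|A\|_{\Sigma_0}\le\|\Delta_1\|_{\Sigma_0}+\|B\|_{\Sigma_0}$. We obtain
$$\|\Delta_1\|_{\Sigma_0}^2\lesssim a\|A\|_1/\sqrt N+\|B\|_{\Sigma_0}^2+\nu .$$
Lemma 3(iii), with the decomposition $\Delta_1=0+\Delta_1$, now gives (10).

**Step 3: splitting the error into layers.** Write $\xi=\xi(e_1)$ and $\xi'=\xi(e_1')$. By (8) and (9),
$$\Delta_1=\sqrt{2/(\kappa N)}\,(\xi-\xi')_T+\zeta,$$
where $\zeta$ is supported on $T$ and $\|\zeta\|_2\lesssim\nu$. Hence
$$a\|\zeta\|_1/\sqrt N\lesssim\nu\sqrt{\rho\nu}\lesssim\nu.$$

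For integers $0\le l_0\le l_1\le p$, write $(\xi-\xi')_T=\sum_{l<l_1}u_l+\bar u$, where
$$u_l=\{f_l(\xi)-f_l(\xi')\}_T,\qquad\bar u=\{\phi_{l_1}(\xi)-\phi_{l_1}(\xi')\}_T .$$
Each layer satisfies $\|u_l\|_1\le8s$, with no logarithmic factor. Moreover,
$$\|u_l\|_{\Sigma_0}^2=u_l^\top\Sigma_0\{f_l(\xi)-f_l(\xi')\}-\sum_{j\notin T}(\Sigma_0u_l)_j\{f_l(\xi_j)-f_l(\xi_j')\}.$$
Bound the first term by V2, and the second by V4 with $v=\Delta_1$. Solving the resulting quadratic inequality and using $\nu\lesssim1/\rho$ gives
$$\|u_l\|_{\Sigma_0}^2\lesssim s\{be^{-l^2/4}+L(1+D/\rho)\}.$$
Since $\phi_l(\xi)_T=\operatorname{diag}\{\phi_l(\xi)\}1_T$, V3 gives
$$\|\bar u\|_{\Sigma_0}^2\lesssim s(De^{-l_1^2/2}+L).$$

We now apply (10), assigning the parts of $\Delta_1$ as follows.

- Put $\zeta$ in $A$.
- Put $\bar u$ and the layers $l_0\le l<l_1$ in $B$, and sum their norms by the triangle inequality.
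- The layers $l<l_0$ contribute a vector of $\ell_1$ norm $O(sl_0/\sqrt N)$. Put it in $A$ or in $B$, whichever gives the smaller bound, using $\|v\|_{\Sigma_0}\le\|v\|_1$.

With $\psi(x)=\min\{ax,sx^2\}$, the result is $\|\Delta_0\|_{\widehat\Sigma_0}^2\lesssim sF/N+H'$, where
$$F=L+\psi(l_0)+De^{-l_1^2/2}+1\{l_0<l_1\}\big\{be^{-l_0^2/4}+l_1^2L(1+D/\rho)\big\}.$$

**Step 4: choosing the levels.** We show that $F\lesssim L+\Phi$ for suitable $l_0$ and $l_1$. Put $Q=D/L$. If $Q\le3$, take $l_0=l_1=0$. Otherwise take
$$l_1=\lceil\sqrt{2\log Q}\rceil\le3\sqrt{\log Q},$$
so that $De^{-l_1^2/2}\le L$.

Let $\tau^2$ be $\log(1+b^2/a^2)$ or $\log(1+b/s)$, according to which term attains the minimum in (5). Then $\psi(\tau)\le\Phi$. The inequality $x/(1+x)\le\log(1+x)$ also gives $be^{-\tau^2}\le\Phi$.

If $\tau^2\ge\frac18\log Q$, take $l_0=l_1$. Then $l_0\le9\tau$, so $\psi(l_0)\le81\Phi$.

Otherwise, since $b=L\sqrt Q$, we have $\Phi\ge LQ^{3/8}\gtrsim LQ^{1/3}\log Q$. There are two cases.

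- If $D/\rho\ge Q^{1/3}$, take $l_0=l_1$. Here $a=b/\sqrt{D/\rho}\le LQ^{1/3}$, so $\psi(l_0)\le al_1\lesssim\Phi$.
- If $D/\rho<Q^{1/3}$, then $l_1^2L(1+D/\rho)\lesssim\Phi$. Take $l_0=0$ when $\tau<1$, and $l_0=\lceil2\tau\rceil\le l_1$ otherwise. In both cases, $\psi(l_0)+be^{-l_0^2/4}\lesssim\Phi$.

Together with the first bound in (9), this proves $\operatorname{wd}(\mathcal V)\lesssim R^*$. ∎

### Proof of the Corollary

For (a), put $x=\min\{\sqrt\rho,s\}$. By A4, $x^2\le p^{1-\gamma}$. The two terms of $\Phi$ increase in $\rho$ and $s$ respectively. Evaluating them at $\rho=x^2$ and $s=x$ gives $\Phi\gtrsim xL$, while $\Phi\le2xL$ is immediate.

Parts (b) and (c) follow from $c\min\{a,s,b\}\le\Phi\le b$. ∎

### Proof of Theorem 3

We may assume $N=n_1\ge n_0$ and $h\le s\sqrt{L/n_0}$, so that $H'=H$. Again put $\nu=sL/N$.

The vectors $z_j$ depend only on the designs. Gaussian tail bounds therefore show that the true pair is feasible with probability $1-C/p$. Let $\Delta_k=w_k-\beta_k$. Since $\|w_1\|_1\le\|\beta_1\|_1$ and $\beta_1$ is $2s$-sparse, we have $\|\Delta_1\|_1\le2\sqrt{2s}\|\Delta_1\|_2$. Lemma 3(ii) gives
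$$\|\Delta_1\|_{\Sigma_1}^2\lesssim\nu,\qquad\|\Delta_1\|_1^2\lesssim s\nu.$$
Because $\Sigma_0\preceq(\Lambda_*/\kappa)\Sigma_1$, Lemma 1 yields
$$\|\Delta_1\|_{\widehat\Sigma_0}^2\lesssim\min\{\Lambda_*,s\}\,\nu.$$

Suppose $\Lambda_*\le n/n_0$, since otherwise the second term of $\Pi$ is redundant. By Bernstein's inequality, with probability $1-C/p$, every column of $Z=X_1\Sigma_1^{-1}\Sigma_0$ is feasible for its program in step 2 and has squared norm $O(N\Lambda_*)$. Thus $\|z_j\|_2^2\lesssim N\Lambda_*$, and the constraints imply
$$\|\widehat\Sigma_0\Delta_1\|_\infty\lesssim\sqrt{\Lambda_*L/N}+\sqrt{L/n_0}\,\|\Delta_1\|_1 .$$
Multiplying by $\|\Delta_1\|_1$ gives
$$\|\Delta_1\|_{\widehat\Sigma_0}^2\lesssim\big(\sqrt{\Lambda_*}+s\sqrt{L/n_0}\big)\nu.$$

Apply Lemma 3(iii), once with $B=\Delta_1$ and once with $A=\Delta_1$. This gives $\|\Delta_0\|_{\widehat\Sigma_0}^2\lesssim\Pi\nu+H$. By Lemma 1, passing to the population norm adds at most $C(L/n_0)(s\nu+h^2)\lesssim\nu+H$. ∎

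### Proof of Theorem 4

The link between planted cliques and sparse principal components is due to Berthet and Rigollet (2013). We use the Gaussianization of Ma and Wu (2015), and the random rotations of Brennan, Bresler and Huleihel (2018) and Brennan and Bresler (2019). The additional step is to generate the labels of all samples from one guessed row of the clique.

Put
$$\theta_*=\min\{\Lambda_*,\sqrt{n/n_0},s/\sqrt{n_0}\},\qquad x_*=\min\{\sqrt{\Lambda_*},\sqrt{n/n_0},s\}.$$
Then $\Pi\le x_*+\sqrt L\,\theta_*$ and $\Phi\gtrsim x_*\ge1$. If $\theta_*\le p^{o(1)}x_*$, the claim follows from Theorem 1.

Otherwise $\theta_*$ grows as a positive power of $p$, and $\Pi\le2\sqrt L\,\theta_*$. In particular, $n_0\ge s\ge\theta_*$ is polynomially related to $p$. Decreasing $\eta$ if necessary, we may assume that $\theta:=p^{-\eta/2}\theta_*\to\infty$.

Suppose an estimator as in the theorem exists. We construct a test for an $(n_0+1)\times p$ matrix with planted row set $R$ and column set $S$, where
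$$|S|=s,\qquad|R|=q+1,\qquad q=\lceil\sqrt{n_0}/L\rceil.$$

**Step 1: Gaussianization.** Let $\mu=1/L$, and let $\varphi_\mu$ be the $N(\mu,1)$ density. Replace each one by a draw from $\varphi_\mu$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, using rejection sampling.

A fair bit becomes $N(0,1)$ up to total variation $\int(\varphi_\mu-2\varphi_0)_+\le e^{-cL^2}$. Hence, up to total variation $o(1)$, we obtain a matrix $W$ with independent standard Gaussian noise. Its mean is zero under the null and $\mu1_R1_S^\top$ under the alternative.

**Step 2: the regression model.** Put
$$t^2=1/(nL^3),\qquad\beta=t1_S,\qquad u=1_S/\sqrt s.$$
Let $\theta_0=\theta$ and $\theta_k=0$ for $k\ge1$, and set
$$\Psi_k=I+\theta_kuu^\top,\qquad\sigma_k^{-2}=1-(1+\theta_k)st^2=1-o(1).$$
Consider observations with
$$y\sim N(0,\sigma_k^2),\qquad x\mid y\sim N(\Psi_k\beta\,y,\ \Psi_k).\tag{11}$$
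Since $\sigma_k^{-2}+\beta^\top\Psi_k\beta=1$, Bayes' rule gives $y\mid x\sim N(x^\top\beta,1)$. The covariance of $x$ is
$$I+\{(1+\theta_k)\sigma_k^2-1\}uu^\top.$$
As $\theta=o(\min\{\Lambda_*,s\})$, the pairs $(x/\sqrt2,y)$ follow a model in $\mathcal P$ with $h=0$. We feed such rescaled pairs to the estimator and divide its output by $\sqrt2$. This leaves the prediction error unchanged.

**Step 3: simulating the model.** For each row index $i$ of $W$, do the following. Independently draw $y_k\sim N(0,\sigma_k^2I_{n_k})$, a Haar orthogonal $n_0\times n_0$ matrix $U$, and $\chi\ge0$ with $\chi^2\sim\chi^2_{n_0}$.

Define an $(n+1)\times(n_0+1)$ matrix $\Gamma$. Its $i$th column is
$$\mu^{-1}\big(t(1+\theta)y_0^\top,\ ty_1^\top,\dots,ty_K^\top,\ \mu/4\big)^\top .$$
Its other columns form the matrix $\alpha U$ in the first $n_0$ rows and are zero below, where $\alpha=\chi\sqrt{\theta/(s\mu^2q)}$.

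With probability $1-o(1)$, we have $\alpha^2\le2L^3p^{-\eta/2}$, and the $i$th column has squared norm $1/16+O(1/L)$. Thus $\|\Gamma\|_{\rm op}\le1$. Skip $i$ if this fails. Otherwise form
$$\Gamma W+(I-\Gamma\Gamma^\top)^{1/2}W',$$
where $W'$ is a fresh standard Gaussian matrix. Split its rows into $X_0,\dots,X_K$ and a last row $z$. Run the estimator on the data $(X_k,y_k)_k$, and compute $T_i=z^\top\hat\beta/\|\hat\beta\|_2$, with $T_i=0$ if $\hat\beta=0$.

The test rejects if some $T_i$ exceeds $L$. It runs in polynomial time.

**Step 4: the error probabilities.** Under the null, $z$ is standard Gaussian and independent of the data. A union bound shows that the rejection probability tends to zero.

Under the alternative, fix $i\in R$. Given $\Gamma$, the new matrix is $(\mu\Gamma1_R)1_S^\top$ plus standard Gaussian noise. The columns of $\Gamma$ other than $i$ contribute $\sqrt{\theta/s}\,g$ to the target part of $\mu\Gamma1_R$, where $g\sim N(0,I_{n_0})$ is independent of the labels. So, up to total variation $o(1)$, the data follow (11), and $z\sim N(\mu1_S/4,I)$ is independent of them.

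Since $p^{-\eta}\Pi s/n\le\theta st^2/4$ for large $p$, with probability $1-o(1)$ we have
$$\|\hat\beta-\beta\|_2^2+\theta\{u^\top(\hat\beta-\beta)\}^2\le\theta st^2/4 .$$
Then $1_S^\top\hat\beta\ge st/2$ and $\|\hat\beta\|_2\le t\sqrt{\theta s}$. Given the data, $T_i$ is therefore Gaussian with variance one and mean at least
$$\frac\mu8\sqrt{s/\theta}\ge\frac{n_0^{1/4}}{8L}.$$
The test rejects with probability tending to one, which contradicts the conjecture. ∎

### Proof of Proposition 5

Let $m=\lfloor\min\{\Lambda_*,n/n_0,s\}\rfloor$, and take $\lfloor s/m\rfloor$ disjoint blocks of size $m$. Let $J$ be the sum of $1_{\mathcal B}1_{\mathcal B}^\top$ over these blocks. Set $\Sigma_0=(I+J)/2\preceq mI$ and $\Sigma_k=I$ for $k\ge1$.

Let every $\beta_k$ equal $t=\sqrt{L/n}$ on the blocks and zero elsewhere. This model belongs to $\mathcal P$, and
$$smL/(4n)\le\|\beta_0\|_{\Sigma_0}^2\le smL/n\le1.$$

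All responses have variance at most 2. At the origin, each coordinate of the gradient of the quadratic part of (2) has mean at most $t+(n_0/n)mt\le2t$ in absolute value. By Bernstein's inequality, the gradient has $\ell_\infty$ norm at most $\lambda/2$ with probability $1-C/p$.

On this event, convexity of the quadratic part shows that a displacement $v$ from the origin increases (2) by at least $(\lambda/2-o(1))\|v\|_1$ as $v\to0$. The origin is thus a strict local minimizer, and it is the unique minimizer when (2) is convex. Its prediction error is $\|\beta_0\|_{\Sigma_0}^2$. ∎
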